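\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newenvironment{prf}{\begin{trivlist}\item{\bf Proof.}}{\hfill$\Box$\end{trivlist}}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\sgn}{\operatorname{sgn}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Necessary and Sufficient Conditions for $\rho$-Mixing of Scalar Jump-Diffusion Return Models with Positive Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Limit theory for integrated diffusions with jumps often assumes that the latent return is $\rho$-mixing, but the criteria quoted for this property concern diffusions without jumps. We characterize it for stationary scalar jump-diffusions with positive volatility, square-integrable jumps of any activity, and locally Lipschitz coefficients of linear growth. Such a process is $\rho$-mixing if and only if the central limit theorem holds for every square-integrable function, and if and only if the stationary mass of a set times its mean hitting time is bounded. Under a mean-reverting drift and a second-moment bound on the inward jumps, the last condition reduces to an analogue of Muckenhoupt's criterion. For mean reversion of linear order, with Brownian and L\'evy coefficients bounded above and away from zero, the criterion depends on the L\'evy measure alone. In that class a jump moment of order $\exp(\theta|z|\log|z|)$ guarantees $\rho$-mixing, and the order $|z|\log|z|$ cannot be lowered. In particular, an Ornstein--Uhlenbeck process with all exponential moments can have maximal correlation one at every lag.
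\end{abstract}

\end{frontmatter}

\section{Introduction}

A standard model for a financial variable exposed to sudden shocks is
\begin{equation}\label{X}
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t+\int_{\mathscr E}c(X_{t-},z)\widetilde N(dt,dz).
\end{equation}
Here $\mathscr E=\R\setminus\{0\}$, $W$ is a Brownian motion, and $\widetilde N$ is an independent compensated Poisson measure with intensity $\nu(dz)dt$. In the integrated model, $X$ is a latent return and only its cumulation $Y$ is sampled, so the data are
\begin{equation}\label{Y}
\widetilde X_{i\Delta}=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta},\qquad dY_t=X_tdt .
\end{equation}

For model (\ref{Y}) without jumps, Nicolau \cite{n} introduced kernel estimators of the coefficients, and Ji and Zhu \cite{jz} obtained uniform rates. Jumps were added by Song, Lin and Wang \cite{slw} and Funke and Schmisser \cite{fs}. Song, Chen and Wang \cite{scw} studied local linear estimators under infinite activity. Their variance bounds assume that $X$, started from its stationary law $\pi$, is $\rho$-mixing, which for a Markov process means that
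\begin{equation}\label{rho}
\rho(t)=\sup_{f,g\in L^2(\pi)}\operatorname{Corr}\big(f(X_0),g(X_t)\big)\longrightarrow0\qquad(t\to\infty).
\end{equation}
For this property they refer to Hansen and Scheinkman \cite{hs} and Chen, Hansen and Carrasco \cite{chc}, whose criteria are for $c=0$. We ask which models with jumps satisfy (\ref{rho}).

For $c=0$ the answer is classical, because a scalar diffusion is reversible. Property (\ref{rho}) is then equivalent to a Poincar\'e inequality, to geometric ergodicity, and to the condition of Muckenhoupt \cite{mu}; see \cite{chc} and Chen \cite{mfc}. Jumps destroy reversibility in general. Lyapunov functions still give exponential $\beta$-mixing (Masuda \cite{m1,m2}), but for nonreversible processes geometric ergodicity does not imply (\ref{rho}) (Kontoyiannis and Meyn \cite{km}). Sufficient conditions for special L\'evy measures follow from the functional inequalities of R\"ockner and Wang \cite{rw}, Gentil and Imbert \cite{gi} and Wang \cite{w}. Closest to our problem, Kulik \cite{k} derived a spectral gap from couplings of both the process and its time reversal, and applied this to certain L\'evy-driven Ornstein--Uhlenbeck processes. We know of no earlier necessary and sufficient condition on $\nu$, even in the Ornstein--Uhlenbeck case.

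There are three contributions. All concern a stationary scalar solution of (\ref{X}) with $\sigma>0$, under the usual local Lipschitz and linear growth conditions.

Firstly, with no further assumption, $\rho$-mixing is equivalent to a bound on mean hitting times. It is also equivalent to the variance inequality for which it is used in statistics, and to the central limit theorem for all square-integrable functions.

Secondly, Muckenhoupt's condition, written in terms of hitting times, remains sufficient in the presence of jumps. It is necessary when the drift is mean-reverting and the inward jumps obey a second-moment bound. For regular mean reversion (Assumption \ref{a4}) it becomes a condition on the tails of $\pi$, which also decides whether the data (\ref{Y}) are $\rho$-mixing.

Thirdly, for mean reversion of linear order, with Brownian and L\'evy coefficients bounded above and away from zero, we give a criterion on $\nu$ alone and find the exact moment threshold. Finiteness of all exponential moments is not enough. The sufficient half of this criterion allows $\sigma$ to grow linearly, and it covers the normal and Variance Gamma models simulated in \cite{scw}.

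Several ideas come from elsewhere. The passage from sets to functions is a martingale form of the capacitary argument of Maz'ya \cite{mz}. For finite nonreversible chains, relaxation times were related to hitting times by Hermon \cite{he} and to empirical averages by Chatterjee \cite{ch}. Roberts and Rosenthal \cite{rr} related variance bounds to the central limit theorem for reversible chains, and Roberts, Rosenthal, Segers and Sousa \cite{rrss} linked geometric ergodicity with clustering of extremes. Lemma \ref{l1} is a state-dependent version of the creeping of L\'evy processes with a Gaussian part (Millar \cite{mi}).

Section 2 states the assumptions and the criteria. Section 3 gives examples. The lemmas and the proofs of the main results are in the Appendix.

\section{Mixing Criteria and Large Sample Properties}

We write $P_x$ and $P_\pi$ for the laws of $X$ started from $x$ and from $\pi$, and $\|\cdot\|$ for the norm of $L^2(\pi)$. For a closed set $A$ let $\tau_A=\inf\{t\ge0:X_t\in A\}$, and put $\tau_y=\tau_{\{y\}}$. The tail beyond $y$ is $\bar\pi(y)=\pi([y,\infty))$ for $y>0$ and $\bar\pi(y)=\pi((-\infty,y])$ for $y<0$.

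\begin{ass}\label{a1}
(i) The functions $\mu$ and $\sigma$ are locally Lipschitz. For every $R$ there is $\zeta_R\in L^2(\nu)$ with $|c(x,z)-c(y,z)|\le\zeta_R(z)|x-y|$ for $|x|,|y|\le R$.

(ii) For some $C$ and $\zeta\in L^2(\nu)$, $|\mu(x)|+|\sigma(x)|\le C(1+|x|)$ and $|c(x,z)|\le\zeta(z)(1+|x|)$.

(iii) $\sigma(x)>0$ for all $x$.
\end{ass}

\begin{ass}\label{a2}
The process $X$ has an invariant probability measure $\pi$.
\end{ass}

\begin{remark}
The solution of (\ref{X}) is strong Markov and quasi-left-continuous. By Lemma \ref{l3}, $\pi$ is unique and has full support. The number $\rho(t)$ is the norm of the transition operator on $L^2_0=\{f\in L^2(\pi):\pi(f)=0\}$. Hence either $\rho\equiv1$ or $\rho$ decays exponentially. As $\rho(0+)=1$, the sum $\sum_i\rho(i\Delta)$ is either infinite or of exact order $\Delta^{-1}$ as $\Delta\to0$. So the bound $O(\Delta^{-\alpha})$ imposed on this sum in \cite{scw} can only hold with $\alpha\ge1$.
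\end{remark}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, the following are equivalent.

(a) $X$ is $\rho$-mixing.

(b) There is $C$ such that $\operatorname{Var}_\pi\int_0^Tf(X_t)dt\le CT\|f\|^2$ for all $T>0$ and $f\in L^2(\pi)$.

(c) For every $f\in L^2_0$, $T^{-1/2}\int_0^Tf(X_t)dt$ converges in law under $P_\pi$ to a centered, possibly degenerate, normal variable.

(d) $\sup_A\pi(A)E_0\tau_A<\infty$, where $A$ ranges over the nonempty closed sets.
\end{theorem}

The next assumption prevents the process from skipping levels on its way back to the center.

\begin{ass}\label{a3}
For some $r>0$, one of the following holds.

(a) For all $|x|\ge r$ and $u>0$,
$$x\mu(x)\le0,\qquad \nu\{z:\sgn(x)c(x,z)<-u\}\le\sigma^2(x)\Lambda(u),$$
where $\Lambda$ is continuous on $(0,\infty)$ and $\int_0^\infty u\Lambda(u)du<\infty$.

(b) For all $|x|\ge r$ and all $z$, $xc(x,z)\ge0$.
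\end{ass}

\begin{remark}\label{r3}
Neither case restricts the outward jumps, and (b) does not restrict the drift. The jump condition in (a) holds if $\sigma\ge\sigma_0>0$ and $|c(x,z)|\le\zeta(z)$ with $\zeta\in L^2(\nu)$. One can then take $\Lambda(u)=2\sigma_0^{-2}u^{-1}\int_{u/2}^u\nu(\zeta>v)dv$.
\end{remark}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold.

(i) $X$ is $\rho$-mixing if
\begin{equation}\label{muck}
\sup_{y\ne0}\ \bar\pi(y)\,E_0\tau_y<\infty .
\end{equation}

(ii) Under Assumption \ref{a3}, $X$ is $\rho$-mixing if and only if (\ref{muck}) holds.

(iii) If Assumption \ref{a3}(a) holds, $c$ is bounded and $\inf\sigma>0$, then $X$ is $\rho$-mixing if and only if $E_\pi e^{\varepsilon\tau_0}<\infty$ for some $\varepsilon>0$.
\end{theorem}

\begin{remark}
Let $c=0$, so that Assumption \ref{a3}(b) holds, and let $\pi'$ be the stationary density. For $y>0$,
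$$E_0\tau_y=2\int_0^y\frac{\pi((-\infty,u])}{\sigma^2(u)\pi'(u)}du ,$$
and (\ref{muck}) is Muckenhoupt's condition. Part (iii) shows that the other classical criterion, exponential return times, survives bounded jumps.
\end{remark}

\begin{ass}\label{a4}
We have $\inf\sigma>0$ and $|c(x,z)|\le\zeta(z)$ with $\zeta\in L^2(\nu)$. There are constants $C,r$ and a positive even $C^1$ function $b$, nondecreasing on $[0,\infty)$ and with bounded derivative, such that
$$|\mu|+\sigma\le Cb\ \text{ on }\R,\qquad \sgn(x)\mu(x)\le-b(x)\ \text{ for }|x|\ge r .$$
\end{ass}

\begin{remark}\label{r4}
Typical choices are $b(x)=\kappa(1+x^2)^{\gamma/2}$ with $0\le\gamma\le1$. Put
$$s(x)=\int_0^x\frac{du}{b(u)} .$$
For large $|x|$, $|s(x)|$ is of the order of the time that the drift needs to bring $x$ back to the center. Assumption \ref{a4} implies Assumption \ref{a3}(a). With Assumption \ref{a1} it also implies Assumption \ref{a2}. Indeed, the computation (\ref{Ls}) shows that a $C^2$ modification of $|s|$ is a Lyapunov function, so Meyn and Tweedie \cite[Theorem 4.5]{mt} applies.
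\end{remark}

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, and fix $\Delta>0$. The following are equivalent.

(a) $X$ is $\rho$-mixing.

(b) The stationary sequence $(\widetilde X_{i\Delta})_{i\ge1}$ is $\rho$-mixing.

(c) Both $s(X_0)$ and $-s(X_0)$ have bounded mean excess:
\begin{equation}\label{me}
\sup_{u\ge0}E_\pi\big[\pm s(X_0)-u\,\big|\,\pm s(X_0)\ge u\big]<\infty .
\end{equation}
If (c) fails, the maximal correlation of $\widetilde X_\Delta$ and $\widetilde X_{n\Delta}$ equals one for every $n$.
\end{theorem}

Our last theorem removes $\pi$ from the criterion.

\begin{ass}\label{a5}
We have $c(x,z)=\xi(x)z$ with $0<\underline\xi\le\xi\le\bar\xi<\infty$ and $\int z^2\nu(dz)<\infty$. Moreover $\inf\sigma>0$ and $\limsup_{|x|\to\infty}\mu(x)/x<0$.
\end{ass}

The jump term is now $\xi(X_{t-})dJ_t$ for a L\'evy process $J$ with L\'evy measure $\nu$. Define the compound Poisson tails
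\begin{equation}\label{F}
F_\pm(y)=P\Big(\sum_{t\le1}|J_t-J_{t-}|\,1_{\{\pm(J_t-J_{t-})>1\}}>y\Big).
\end{equation}
We say that a nonincreasing function $F\ge0$ has \emph{positive decrease} if there is $L>1$ such that $F(Ly)\le F(y)/2$ for all large $y$. A function that vanishes eventually has this property.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a5} hold.

(i) If $F_+$ and $F_-$ have positive decrease, then $X$ is $\rho$-mixing.

(ii) If $\sigma$ is bounded, the converse also holds.
\end{theorem}

\begin{corollary}\label{cor}
(i) Under Assumptions \ref{a1}, \ref{a2} and \ref{a5}, $X$ is $\rho$-mixing if both tails of $\nu$ have positive decrease, or if for some $\theta>0$
$$\int_{|z|>1}e^{\theta|z|\log|z|}\nu(dz)<\infty .$$

(ii) Let $g\ge0$ be continuous on $[1,\infty)$ with $\liminf_{z\to\infty}g(z)/(z\log z)=0$. There is an absolutely continuous measure $\nu$ on $(1,\infty)$ with $\int(z^2+e^{g(z)})\nu(dz)<\infty$ such that $\rho\equiv1$ for every model with this $\nu$ and bounded $\sigma$ that satisfies Assumptions \ref{a1}, \ref{a2} and \ref{a5}.
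\end{corollary}

\begin{remark}
In the class of Theorem \ref{t4}(ii), neither the shapes of $\mu,\sigma,\xi$ nor the small jumps affect $\rho$-mixing. In particular, the degree of jump activity is irrelevant. We do not determine the exponential rate of $\rho$, and we do not treat $\sigma=0$ or jumps of infinite variance.
\end{remark}

\section{Examples}

{\bf Example 1 (Finite activity).} The simulations in \cite{scw} use
\begin{equation}\label{sim}
dX_t=-10X_tdt+\sqrt{0.1+0.1X_t^2}\,dW_t+dJ_t .
\end{equation}
Let $J$ be compound Poisson with normal jump sizes. Assumptions \ref{a1} and \ref{a5} hold, and so does Assumption \ref{a2} by Remark \ref{r4}. Normal tails have positive decrease, so $X$ and its integrated observations are $\rho$-mixing. The same is true for lognormal jumps and for Pareto jumps with finite variance.

\medskip
{\bf Example 2 (Infinite activity).} Let $J$ in (\ref{sim}) be Variance Gamma or tempered stable. On each half-line the L\'evy density is a multiple of $|z|^{-1-\alpha}e^{-a|z|}$, with $0\le\alpha<2$ and $a>0$. Compensating $J$ only adds a constant to the drift. Both tails of $\nu$ have positive decrease, so $X$ is $\rho$-mixing.

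\medskip
{\bf Example 3 (Light tails without $\rho$-mixing).} Take $\nu$ from Corollary \ref{cor}(ii) with $g(z)=z\sqrt{\log z}$, and let
$$dX_t=-X_tdt+dW_t+dJ_t .$$
This process has all exponential moments and is exponentially $\beta$-mixing by \cite{m1}. Yet $\rho\equiv1$, and by Theorem \ref{t1} the central limit theorem fails for some $f\in L^2_0$. Thus a phenomenon that H\"aggstr\"om \cite{ha} exhibited with a specially built chain occurs for an Ornstein--Uhlenbeck process. The cause is a sequence of wide gaps in the support of $\nu$. A level high in such a gap is nearly always reached by one jump far above it, followed by a long and predictable descent.

\medskip
{\bf Example 4 (The role of Assumption \ref{a3}).} Let $\nu$ be a centered probability law with finite variance whose right tail has no exponential moment. Put $\mu(x)=-x$, $\sigma=1$ and $c(x,z)=z-x$. Then $X$ is a Brownian motion that is reset at rate one to a fresh draw from $\nu$, so $\rho(t)\le e^{-t}$. After hitting a level $y>1$, the process stays within distance one of $y$ for a mean time bounded below. By Lemma \ref{l3}, (\ref{muck}) would therefore give $\bar\pi(y)\le C\{\bar\pi(y-1)-\bar\pi(y+1)\}$, and $\bar\pi$ would decay exponentially. This contradicts $\bar\pi(y)\ge\nu([y,\infty))/2$. So the jump condition in Assumption \ref{a3} cannot be dropped from Theorem \ref{t2}(ii).

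\section{Appendix}

Assumptions \ref{a1} and \ref{a2} hold throughout, and $C$ denotes a constant that may change from line to line. We treat the right tail, since the left tail follows by considering $-X$. The generator is
$$\cL w(x)=\mu(x)w'(x)+\tfrac12\sigma^2(x)w''(x)+\int\{w(x+c)-w(x)-cw'(x)\}\nu(dz),$$
where $c=c(x,z)$.

\subsection{Technical Lemmas and Their Proofs}

\begin{lemma}\label{l1}
Let $y\in\R$ and $0<a\le\infty$, and let $\vartheta$ be the exit time from $(y,y+a)$. Let $\Lambda,\beta\ge0$ be continuous on $(0,\infty)$, with $\int_0^\infty u\Lambda(u)du\le B_0$ and $\int_0^\infty\beta\le B_0$. Suppose that for $x\in(y,y+a)$ and $u>0$,
$$\mu(x)\le\sigma^2(x)\beta(x-y),\qquad\nu\{z:c(x,z)<-u\}\le\sigma^2(x)\Lambda(u).$$
Then there is a nonincreasing function $\phi$ on $[0,\infty)$, with $1\le\phi\le\exp(2B_0e^{6B_0})$ and $-\phi'(v)\ge2\int_v^\infty\Lambda$, such that
\begin{equation}\label{creep}
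\phi(x-y)\le E_x[\phi(X_\vartheta-y);\,X_\vartheta\ge y]
\end{equation}
whenever $x\in(y,y+a)$ and $P_x(\vartheta<\infty)=1$.
\end{lemma}

\begin{prf}
Put $k(v)=\beta(v)+v\Lambda(v)+\int_v^\infty\Lambda$, so that $\int_0^\infty k\le3B_0$. Define
$$m(v)=2\int_v^\infty\Lambda(u)\exp\Big(2\int_v^uk\Big)du,\qquad\phi(v)=\exp\int_v^\infty m .$$
The stated bounds follow. Since $m'=-2\Lambda-2km$,
$$\phi''=(m^2-m')\phi\ge2\Lambda\phi+2k|\phi'| .$$
Let $w(x)=\phi(x-y)$ for $x\ge y$ and $w(x)=0$ for $x<y$. Take $x=y+v$ with $0<v<a$. When $c\ge-v$, the jump integrand in $\cL w(x)$ is nonnegative by convexity. When $c<-v$, it equals $-\phi(v)-|c||\phi'(v)|$. Also
$$\int_{c<-v}|c|\,\nu(dz)\le\sigma^2(x)\Big\{v\Lambda(v)+\int_v^\infty\Lambda\Big\}.$$
Hence $\cL w(x)\ge\sigma^2(x)\{\phi''/2-\Lambda\phi-k|\phi'|\}(v)\ge0$.

Let $\vartheta_n$ be the exit time from $(y+1/n,\,y+(a\wedge n))$. Dynkin's formula applies up to $\vartheta_n$, because $w$ is the sum of a $C_b^2$ function and a bounded function vanishing near this interval. Thus $w(x)\le E_xw(X_{\vartheta_n})$. Quasi-left-continuity gives $\vartheta_n\uparrow\vartheta$ and $X_{\vartheta_n}\to X_\vartheta$. As $w$ is bounded and upper semicontinuous, Fatou's lemma yields (\ref{creep}).
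\end{prf}

For $v>0$ let $\eta_v=\inf\{t\ge v:X_t=0\}$.

\begin{lemma}\label{l2}
(i) For every $R$ there are $t_R,p_R>0$ with $P_x(\tau_y\le t_R)\ge p_R$ for $|x|,|y|\le R$.

(ii) There are $v_0\in(0,1]$, $K\ge1$ and $p_0>0$ with $P_0(\eta_v\le Kv)\ge p_0$ for $0<v\le v_0$.
\end{lemma}

\begin{prf}
We first find $a_0,K_1,p_1>0$, depending on $R$, such that
\begin{equation}\label{loc}
P_x(\tau_y\le K_1a^2)\ge p_1\qquad\text{for }|y|\le R,\ |x-y|\le a/2,\ a\le a_0 .
\end{equation}
We may suppose $x>y$ and $a\le1$. On $[-R-1,R+1]$ the drift is bounded, $\sigma\ge\sigma_0>0$, and $|c|\le\bar\zeta$ for some $\bar\zeta\in L^2(\nu)$. Let $\vartheta$ be the exit time from $(y,y+a)$.

Take $\psi\in C_b^2$ with $\psi(u)=u^2$ on $[-2,2]$, and put $w(\cdot)=a^2\psi((\cdot-y)/a)$. Jumps with $|c|\le a$ contribute nonnegatively to $\cL w$ on $(y,y+a)$. So on this interval
$$\cL w\ge\sigma_0^2-Ca-C\int a\bar\zeta\,1_{\{\bar\zeta>a\}}d\nu .$$
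By dominated convergence the right side exceeds $\sigma_0^2/2$ for small $a$. Therefore $E_x\vartheta\le Ca^2$.

Now apply Lemma \ref{l1} with $\beta(v)=Ce^{-v}$. For $\Lambda$ take the function of Remark \ref{r3}, built from $\bar\zeta$, plus $a^{-2}e^{-u/a}$. Then $B_0$ does not depend on $a$, and $\phi(a/2)-\phi(a)\ge e^{-1}$. By (\ref{creep}),
$$\phi(a/2)\le\phi(0)P_x(X_\vartheta=y)+\phi(a).$$
So $P_x(X_\vartheta=y)$ is bounded below, and Markov's inequality for $\vartheta$ gives (\ref{loc}).

For (i), join $x$ to $y$ by finitely many points at most $a_0/2$ apart and use the strong Markov property. For (ii), $E_0X_v^2\le Cv$ for $v\le1$, so $P_0(|X_v|\le C_1\sqrt v)\ge1/2$ for some $C_1$. Apply (\ref{loc}) at time $v$ with $y=0$ and $a=2C_1\sqrt v$.
\end{prf}

Put $\eta=\eta_1$, and define
$$\Gamma f=\int_0^\eta f(X_t)dt,\qquad q(A)=P_0(\tau_A<\eta),\qquad Gf(x)=E_x\int_0^{\tau_0}f(X_t)dt .$$
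Restarting at $\eta$ repeatedly cuts a path from $0$ into independent, identically distributed cycles, each of length at least one.

\begin{lemma}\label{l3}
(i) For all $x,y$, $P_x$-almost surely $X$ visits $y$ at arbitrarily large times.

(ii) Let $I$ be closed and $O_I=\int_0^{\tau_0}1_I(X_t)dt$. If $P_x(O_I\le t_0)\ge p>0$ for all $x\in I$, then $P_x(O_I>nt_0)\le(1-p)^n$ for all $x$ and $n$. In particular, for compact $I$, $G1_I$ is bounded and $E_0(\Gamma1_I)^2<\infty$.

(iii) The mean $\bar\eta=E_0\eta$ is finite, and $E_0\Gamma f=\bar\eta\,\pi(f)$ for $f\ge0$.

(iv) The function $y\mapsto q(\{y\})$ is bounded away from zero on compact sets, and $\pi$ has full support. For nonempty closed $A$,
\begin{equation}\label{wald}
q(A)^{-1}-1\le E_0\tau_A\le\bar\eta\,q(A)^{-1}.
\end{equation}

(v) If $f\in L^2_0$ and $E_0(\Gamma f)^2<\infty$, then $T^{-1/2}\int_0^Tf(X_t)dt$ converges in law under $P_\pi$ to $N(0,E_0(\Gamma f)^2/\bar\eta)$.
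\end{lemma}

\begin{prf}
(i) By Poincar\'e recurrence, $P_\pi$-almost every path is in some bounded interval at infinitely many integer times. By Lemma \ref{l2}(i) and L\'evy's zero-one law, it visits any given point at arbitrarily large times. The strong Markov property at $\tau_x$ transfers this to $P_x$.

(ii) The hypothesis extends to all $x$ by stopping at $\tau_I$. Apply it at the successive times when the occupation time of $I$ passes a multiple of $t_0$. For compact $I$ the hypothesis holds by Lemma \ref{l2}(i).

(iii) Take a compact $I$ with $\pi(I)>0$. If $\bar\eta=\infty$, the strong law for the cycles gives $T^{-1}\int_0^T1_I(X_t)dt\to0$, $P_\pi$-almost surely. This is impossible, as the mean is $\pi(I)$. So $\bar\eta<\infty$, and the time average of a bounded $f$ tends to $E_0\Gamma f/\bar\eta$. Take expectations, then use monotone convergence.

(iv) At most $t_R+1$ cycles begin by time $t_R$. Hence $q(\{y\})\ge p_R/(t_R+1)$ for $|y|\le R$. Full support follows from (iii) and right-continuity of the paths. The index $j$ of the first cycle that meets $A$ is geometric with mean $1/q(A)$. The time $\tau_A$ lies between $j-1$ and the total length of the first $j$ cycles, so Wald's identity gives (\ref{wald}).

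(v) Anscombe's theorem applies to the sum over the cycles that begin between $\tau_0$ and $T$. The remaining terms are bounded by the integrals of $|f(X)|$ over $[0,\tau_0]$ and $[T,\eta_{T+1}]$. These are finite, and their laws under $P_\pi$ do not depend on $T$.
\end{prf}

\begin{lemma}\label{l4}
Under Assumption \ref{a3} there is $p>0$ such that, for all $x\ge y\ge r$,
\begin{equation}\label{skip}
P_x\big(X_{\tau_{(-\infty,y]}}=y\big)\ge p,\qquad q(\{y\})\ge p\,q([y,\infty)).
\end{equation}
\end{lemma}

\begin{prf}
The time $\tau_{(-\infty,y]}$ is finite by Lemma \ref{l3}(i). In case (b) the first probability is one. In case (a), Lemma \ref{l1} with $a=\infty$ and $\beta=0$ bounds it below by $1/\phi(0)$, which does not depend on $x$ or $y$. On that event $y$ is reached before $0$. The second inequality follows by stopping at $\tau_{[y,\infty)}$.
\end{prf}

\begin{lemma}\label{l5}
Let Assumption \ref{a5} hold. Put $F=F_+$, $\bar\nu(y)=\nu((y,\infty))$ and $\ell=\bar\nu(1)$. There is $C_0$ such that, for $y\ge1$,
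\begin{equation}\label{cp}
\bar\nu(y)\le e^\ell F(y),\qquad F(3y)\le F(y)^2+\bar\nu(y),\qquad F(C_0y)\le2\bar\pi(y).
\end{equation}
If $\ell>0$, then $F(y)\ge e^{-2y\log y}$ for large $y$.
\end{lemma}

\begin{prf}
Let $S_t$ be the sum of the jumps of $J$ larger than one up to time $t$. The first inequality comes from the event that $S$ has exactly one jump in $[0,1]$. The last assertion comes from the event that it has $\lceil y\rceil$ jumps. If no jump exceeds $y$, then $S\le2y$ when it first passes $y$. The strong Markov property at that time gives the second inequality, as in the Hoffmann-J\o rgensen inequality.

For the third, write $\mu(x)=\alpha(x)x+\alpha_0(x)$ and $\sigma(x)=\beta(x)x+\beta_0(x)$ with bounded measurable $\alpha,\alpha_0,\beta,\beta_0$. Evaluate these and $\xi$ at $X_{t-}$. Let $\mathcal D$ be the stochastic exponential of $\int\alpha\,dt+\int\beta\,dW$, and put $J'=J-S$. Variation of constants gives
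$$X_1=\mathcal D_1\Big(X_0+Q+\int_0^1\mathcal D_t^{-1}\xi\,dS_t\Big),$$
$$Q=\int_0^1\mathcal D_t^{-1}\{(\alpha_0-\beta\beta_0)dt+\beta_0dW_t+\xi\,dJ'_t\}.$$
The process $S$ is independent of $(X_0,W,J')$. So $W$ and $J'$ remain square-integrable L\'evy processes when $S$ is added to the initial $\sigma$-field. Given $S$, the second moments of $Q$ and of $\sup_{t\le1}\mathcal D_t^{\pm1}$ are therefore bounded by a constant. Hence there is a constant $C_2$ such that, with conditional $P_\pi$-probability at least $1/2$,
$$|X_0|+|Q|\le C_2\quad\text{and}\quad C_2^{-1}\le\mathcal D_t\le C_2\ \text{ for }t\le1 .$$
On this event $X_1\ge C_2^{-2}\underline\xi S_1-C_2^2$. As $X_1$ has law $\pi$, the third inequality follows.
\end{prf}

\subsection{The proof of Theorem \ref{t1}}

\begin{prf}
By (\ref{wald}), condition (d) is equivalent to the existence of $B$ with
\begin{equation}\label{cap}
\pi(A)\le B\,q(A)\qquad\text{for all closed }A .
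\end{equation}
We also use the auxiliary condition
\begin{equation}\label{cyc}
E_0(\Gamma|f|)^2\le C\|f\|^2\qquad\text{for all }f\in L^2(\pi).
\end{equation}
Condition (a) implies (b) with $C=2\int_0^\infty\rho(t)dt$. The following steps give the remaining implications.

\medskip
{\bf Step 1: each of (b) and (c) implies (\ref{cyc}).} Let $\Sigma_nf=n^{-1/2}\int_0^nf(X_t)dt$. In both cases $(\Sigma_nf)_{n\ge1}$ is tight for every $f\in L^2_0$. The maps $\Sigma_n$ are linear and continuous from $L^2_0$ into the space of random variables with convergence in probability. By the Banach--Steinhaus theorem they are equicontinuous. So there is $C$ with
$$P_\pi(|\Sigma_nf|>C\|f\|)\le1/2\qquad\text{for all }n\text{ and }f\in L^2_0 .$$
If $f\in L^2_0$ is bounded with compact support, Lemma \ref{l3}(ii) and (v) identify the limit law. The last display then bounds its variance, so $E_0(\Gamma f)^2\le C\|f\|^2$.

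Let $f_0=1_{[-1,1]}/\pi([-1,1])$, for which $E_0(\Gamma f_0)^2<\infty$. For bounded $f\ge0$ with compact support, apply the bound to $f-\pi(f)f_0$ and use the triangle inequality. Monotone convergence gives (\ref{cyc}).

\medskip
{\bf Step 2: (\ref{cyc}) implies (c) and (d).} Lemma \ref{l3}(v) gives (c). Since $\Gamma1_A=0$ unless $\tau_A<\eta$, the Cauchy--Schwarz inequality gives
$$\bar\eta^2\pi(A)^2=(E_0\Gamma1_A)^2\le q(A)\,E_0(\Gamma1_A)^2\le Cq(A)\pi(A),$$
which is (\ref{cap}).

\medskip
{\bf Step 3: (d) implies that $G$ is bounded on $L^2(\pi)$.} Let $f\ge0$ be bounded with compact support, so that $u=Gf$ is bounded. Let $M_t=E_0[\Gamma f\mid\mathscr F_t]$, taken right-continuous. If $A$ is a compact subset of $\{u>v\}$, then on $\{\tau_A<\eta\}$ the first zero after $\tau_A$ occurs by time $\eta$. On this event $M_{\tau_A}\ge u(X_{\tau_A})>v$. By (\ref{cap}) and inner regularity,
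$$\pi(u>v)\le B\,P_0\big(\sup_tM_t>v\big).$$
Integrating against $2v\,dv$ and using Doob's inequality, $\|u\|^2\le4B\,E_0(\Gamma f)^2$. Splitting the cycle at time one and using the Markov property,
\begin{align*}
E_0(\Gamma f)^2&\le2E_0\int_0^1f^2(X_t)dt+4E_0\int_1^\eta f(X_t)u(X_t)dt\\
&\le2\bar\eta\|f\|^2+4\bar\eta\|f\|\,\|u\| .
\end{align*}
As $\|u\|<\infty$, these inequalities give $\|u\|\le C\|f\|$. Monotone convergence extends the bound to all $f\in L^2(\pi)$.

\medskip
{\bf Step 4: boundedness of $G$ implies (a).} We use the Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{en}. It states that a strongly continuous semigroup on a Hilbert space decays exponentially in norm if its resolvent exists and is uniformly bounded on $\{\operatorname{Re}\lambda>0\}$. The transition semigroup is a strongly continuous contraction semigroup on the complex space $L^2_0$.

Let $f\in L^2_0$ be bounded, let $\operatorname{Re}\lambda>0$, and put $U(x)=E_x\int_0^\infty e^{-\lambda t}f(X_t)dt$. Stopping at $\tau_0$ gives
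\begin{equation}\label{res}
|U(x)-U(0)E_xe^{-\lambda\tau_0}|\le G|f|(x).
\end{equation}
It therefore suffices to prove $|U(0)|\le C\|f\|$ with $C$ independent of $\lambda$.

Choose $\delta>0$ with $E_\pi(2\wedge\delta\tau_0)\le1/2$. If $|\lambda|\le\delta$, then $|E_\pi e^{-\lambda\tau_0}|\ge1/2$. Since $\pi(U)=0$, integration of (\ref{res}) gives $|U(0)|\le2\|G\|\,\|f\|$.

If $|\lambda|>\delta$, put $v=\min\{v_0,1/(K|\lambda|)\}$ with the constants of Lemma \ref{l2}(ii). Stopping at $\eta_v\le\eta$ gives
$$|1-E_0e^{-\lambda\eta_v}|\,|U(0)|\le E_0\Gamma|f|\le\bar\eta\|f\| .$$
With probability at least $p_0$, $\lambda\eta_v$ lies in the fixed compact set
$$\{z:\operatorname{Re}z\ge0,\ \min(\delta v_0,1/K)\le|z|\le1\}.$$
The function $\operatorname{Re}(1-e^{-z})$ is positive on this set and nonnegative on the right half-plane. So $|1-E_0e^{-\lambda\eta_v}|$ is bounded below uniformly in $\lambda$. Bounded functions are dense in $L^2_0$, and (a) follows.
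\end{prf}

\subsection{The proof of Theorem \ref{t2}}

\begin{prf}
(i) Let $A$ be closed. If $0\in A$, then $E_0\tau_A=0$. Otherwise let $y$ be the smallest positive point of $A$, if there is one. Then $\pi(A\cap(0,\infty))E_0\tau_A\le\bar\pi(y)E_0\tau_y$. The negative part of $A$ is treated in the same way, and Theorem \ref{t1} applies.

(ii) If $X$ is $\rho$-mixing, (\ref{cap}) and (\ref{skip}) give $\bar\pi(y)\le(B/p)\,q(\{y\})$ for $y\ge r$. Lemma \ref{l3}(iv) covers $0<y<r$ and turns these bounds into (\ref{muck}).

(iii) Kac's moment formula reads $E_\pi\tau_0^n=n!\,\pi(G^n1)$. If $X$ is $\rho$-mixing, Step 3 above bounds this by $n!\,\|G\|^n$, which gives an exponential moment.

Conversely, let $E_\pi e^{\varepsilon\tau_0}<\infty$. For $y\ge r$ put $A=[y,\infty)$ and $g(y)=G1_A(y)$. By (\ref{skip}), $G1_A\ge p\,g(y)1_A$. Hence $\pi(G^n1)\ge(p\,g(y))^n\pi(A)$ for all $n$, and so
\begin{equation}\label{gy}
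g(y)\le1/(p\varepsilon)\qquad\text{for all }y\ge r .
\end{equation}

Let $|c|\le a$, $\sigma\ge\sigma_0>0$, $I=[y,y+a]$ and $\vartheta=\tau_{(-\infty,y]}$. The function $w(x)=e^{y-x}$ is convex and decreasing, so $\cL w\ge\sigma_0^2w/2$ on $A$. Also $w(X_t)\le e^a$ for $t\le\vartheta$ when $X_0\in A$. Thus $E_x\int_0^\vartheta1_I(X_t)dt\le C$ for $x\in I$, uniformly in $y$.

Let $m=\sup G1_I$, which is finite and equals the supremum over $I$. Stopping at $\vartheta$ and using (\ref{skip}) gives $m\le C+g(y)+(1-p)m$. With (\ref{gy}), we obtain
$$G1_A(x)\le m+g(x)\le C\qquad\text{for }x\in I,$$
uniformly in $y$.

A path from $0$ enters $A$ at a point of $I$. After its next zero, whatever remains of the cycle is contained in a fresh cycle started at that zero. Hence $E_0\Gamma1_A\le q(A)(C+E_0\Gamma1_A)$. For large $y$ we have $q(A)\le1/2$, so $\bar\pi(y)\le Cq(A)$. Lemmas \ref{l4} and \ref{l3}(iv) now give (\ref{muck}).
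\end{prf}

\subsection{The proof of Theorem \ref{t3}}

\begin{prf}
The function $s$ is an increasing $C^2$ bijection of $\R$ with $|s''|\le C/b^2$. Put $Z_t=s(X_t)$. By It\^o's formula and Assumption \ref{a4},
\begin{equation}\label{Z}
Z_t=Z_0+\int_0^t\cL s(X_v)dv+M_t,\qquad|\cL s|\le C,\quad\langle M\rangle_t\le Ct,
\end{equation}
where $M$ is a martingale. Since $s$ is concave on $[0,\infty)$, we can enlarge $r$ so that
\begin{equation}\label{Ls}
\cL s(x)\le-1+C\int_{\zeta>x}\zeta^2d\nu\le-\tfrac12\qquad\text{for }x\ge r .
\end{equation}
Let $H(u)=P_\pi(Z_0\ge u)$, which is positive. By Markov's inequality in one direction and a geometric sum in the other, (\ref{me}) for the right tail is equivalent to
\begin{equation}\label{half}
H(u+L)\le H(u)/2\qquad\text{for some }L>0\text{ and all large }u .
\end{equation}

Condition (a) implies (b), because the coefficient of the sampled sequence at lag $n$ is at most $\rho((n-1)\Delta)$.

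\medskip
{\bf Necessity of (c).} Suppose that (\ref{half}) fails. Then $\limsup_uH(u+L)/H(u)=1$ for every $L$, since otherwise iteration would give (\ref{half}). Choose $u_k\to\infty$ with $H(u_k+2k)/H(u_k)\to1$. Fix $n$. By (\ref{Z}),
$$\varepsilon_k=\sup_xP_x\Big(\sup_{t\le n\Delta}|Z_t-Z_0|>k\Big)\longrightarrow0 .$$
Let $A_i=\{s(\widetilde X_{i\Delta})\ge u_k+k\}$. Paths with $Z_0\ge u_k+2k$ show that
$$P_\pi(A_1\cap A_n)\ge(1-\varepsilon_k)H(u_k+2k).$$
On $A_1$ the process $Z$ enters $[u_k+k,\infty)$ by time $\Delta$. The strong Markov property at the entrance time gives
$$(1-\varepsilon_k)P_\pi(A_1)\le P_\pi(Z_\Delta\ge u_k)=H(u_k).$$
Thus $P_\pi(A_1)=P_\pi(A_n)\to0$ and $P_\pi(A_n\mid A_1)\to1$ as $k\to\infty$. The correlation of the two indicators tends to one. This proves the last assertion of the theorem and shows that (b) implies (c).

\medskip
{\bf Sufficiency of (c).} Assume (\ref{half}). For large $u$ put $y=s^{-1}(u)$ and $I=s^{-1}([u,u+L])$. We first bound $G1_I$ uniformly in $u$.

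Doob's inequality on dyadic time intervals gives
$$P_x(M_t\ge t/4\text{ for some }t\ge t_0)\le C/t_0 .$$
Choose $t_0\ge4L$ so that this is at most $p/2$, with $p$ from Lemma \ref{l4}. Let $x\in I$ and $\vartheta=\tau_{(-\infty,r]}$. Outside the displayed event, (\ref{Ls}) gives $Z_t<u+L-t/4\le u$ for $t_0\le t\le\vartheta$. So with probability at least $p/2$, the path spends at most $t_0$ in $I$ before $\vartheta$ and has $X_\vartheta=r$. For large $y$ we also have $P_r(\tau_0<\tau_{[y,\infty)})\ge1/2$. Hence $P_x(O_I\le t_0)\ge p/4$, and Lemma \ref{l3}(ii) gives $G1_I\le4t_0/p$.

On $\{\tau_I<\eta\}$, the time $\eta$ is the first zero from $\tau_I\vee1$ onwards. Therefore
$$\bar\pi(y)\le2\pi(I)=\frac2{\bar\eta}E_0\Gamma1_I\le2\Big(1+\frac{4t_0}p\Big)q([y,\infty)).$$
Lemmas \ref{l4} and \ref{l3}(iv) give (\ref{muck}), and hence (a).
\end{prf}

\subsection{The proof of Theorem \ref{t4}}

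\begin{prf}
Assumption \ref{a4} holds with $b(x)=\kappa\sqrt{1+x^2}$ for some $\kappa>0$. In particular $\mu(x)\le-\kappa x$ for $x\ge r$. Since $s(Ly)-s(y)\to\kappa^{-1}\log L$, condition (\ref{half}) says that $\bar\pi$ has positive decrease. By Theorem \ref{t3}, it remains to compare this with positive decrease of $F=F_+$.

\medskip
(i) Suppose that $F(L_0y)\le F(y)/2$ for large $y$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For $L\ge2$ and $y\ge r\vee1$, define $w=0$ on $(-\infty,y]$ and
$$w(x)=\int_y^x\frac{\chi(u/y)}{u+Ly}\,du\qquad\text{for }x>y .$$
With constants independent of $L$ and $y$,
$$\mu w'\le-\frac\kappa2\,1_{[Ly,\infty)},\qquad w''\le\frac C{Ly^2}\,1_{[y,2y]} .$$
So the diffusion and jump terms of $\cL w(x)$ are at most $C/L$. For $x<y/2$ only jumps with $\xi(x)z>y/2$ contribute, and for these $w(x+\xi(x)z)\le\log(1+\bar\xi z/(Ly))$.

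Both $\cL w$ and the rate of the predictable quadratic variation of $w(X)$ are bounded. So $w(X_1)-w(X_0)$ is $P_\pi$-integrable with mean $\pi(\cL w)$. Applying stationarity to $w\wedge n$ and letting $n\to\infty$ shows that this mean is zero. With $\epsilon=1/(2\bar\xi)$ we conclude that
\begin{equation}\label{flux}
\frac\kappa2\,\bar\pi(Ly)\le\frac CL\,\bar\pi(y/2)+\int_{z>\epsilon y}\log\Big(1+\frac{\bar\xi z}{Ly}\Big)\nu(dz).
\end{equation}

Split the integral at the points $\epsilon L_0^jy$. By (\ref{cp}), for all $y$ above a threshold independent of $L$, it is at most
$$e^\ell F(\epsilon y)\,\delta(L)\le2e^\ell\,\bar\pi(\epsilon y/C_0)\,\delta(L),\qquad\delta(L)=\sum_{j\ge0}2^{-j}\log\Big(1+\frac{L_0^{j+1}}L\Big).$$
Here $\delta(L)\to0$ as $L\to\infty$. Put $\epsilon_1=\min(1/2,\epsilon/C_0)$. For $L$ large enough, (\ref{flux}) gives $\bar\pi(Ly)\le\bar\pi(\epsilon_1y)/2$ for all large $y$. So $\bar\pi$ has positive decrease.

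\medskip
(ii) If $\ell=0$ then $F=0$, so assume $\ell>0$. Suppose that $\bar\pi(Ly)\le\bar\pi(y)/2$ for large $y$. Fix an integer $t$ with $Le^{-\kappa t}\le1/2$, and put
$$V_u=\int_0^ue^{-\kappa(t-v)}\{\sigma(X_v)dW_v+\xi(X_{v-})dJ_v\},\qquad u\le t .$$
The process $e^{-\kappa(t-u)}X_u-V_u$ is continuous, and it is nonincreasing while $X\ge r$. Let $y\ge2r$, $X_0<Ly$ and $X_t\ge y$. If $X>r$ on $[0,t]$, then $X_t\le y/2+V_t$. Otherwise let $\gamma=\sup\{u\le t:X_u\le r\}$. One of $X_\gamma$ and $X_{\gamma-}$ is at most $r$, so $X_t\le r+\sup_{u\le t}(V_t-V_u)$. In both cases the supremum is at least $y/2$. By stationarity, for large $y$,
\begin{equation}\label{up}
\tfrac12\bar\pi(y)\le\bar\pi(y)-\bar\pi(Ly)\le P_\pi\Big(\sup_{u\le t}(V_t-V_u)\ge y/2\Big).
\end{equation}

Separate the jumps of $J$ of modulus larger than one and discard the negative ones. This gives
$$\sup_{u\le t}(V_t-V_u)\le\bar\xi S_t+C+2\sup_{u\le t}|M_u| .$$
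Here $M$ is a martingale with jumps bounded by $\bar\xi$, and $\langle M\rangle_t\le C$ because $\sigma$ is bounded. For $\theta>0$, the processes
$$\exp\big\{\pm\theta M-\bar\xi^{-2}(e^{\theta\bar\xi}-1-\theta\bar\xi)\langle M\rangle\big\}$$
are supermartingales, as in Bennett's inequality. Taking $\theta=\bar\xi^{-1}\log v$ yields
$$P_\pi\big(\sup_{u\le t}|M_u|\ge v\big)\le2\exp(-\bar\xi^{-1}v\log v+Cv),\qquad v>1 .$$
By the last assertion of Lemma \ref{l5}, this is at most $F(v/(4\bar\xi))$ for large $v$. Also $P(S_t>v)\le tF(v/t)$. So (\ref{up}) gives $\bar\pi(y)\le CF(\epsilon_2y)$ for some $\epsilon_2>0$ and all large $y$. With (\ref{cp}), for every $j\ge1$,
$$F(C_0L^jy)\le2\bar\pi(L^jy)\le2^{1-j}\bar\pi(y)\le C2^{1-j}F(\epsilon_2y).$$
Taking $j$ large shows that $F$ has positive decrease.
\end{prf}

\subsection{The proof of Corollary \ref{cor}}

\begin{prf}
(i) We may assume $\ell>0$. In both cases there is $L>1$ with $\bar\nu(Ly)\le F(y)/4$ for large $y$. In the first case this follows from $\bar\nu\le e^\ell F$. In the second it follows from $\bar\nu(Ly)\le Ce^{-\theta Ly\log y}$ and $F(y)\ge e^{-2y\log y}$. By (\ref{cp}),
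$$F(3Ly)\le F(y)^2+F(y)/4\le F(y)/2$$
for large $y$, and Theorem \ref{t4}(i) applies.

(ii) We construct $\nu=\sum_{k\ge1}\nu_k$. The measure $\nu_k$ is uniform on $[z_k,z_k+\delta_k]$ and has mass
$$m_k=2^{-k}z_k^{-2}e^{-g(z_k)} .$$
Here $z_0=1$, $z_k\ge\max(k^2,z_{k-1}+1)$, and $\delta_k\in(0,1]$ is so small that $g\le g(z_k)+1$ on the interval. Then $\int(z^2+e^{g})d\nu<\infty$, and $\nu$ has mass at most one.

Given $\nu_1,\dots,\nu_{k-1}$, let $S^{(k)}$ be compound Poisson with L\'evy measure $\sum_{j<k}\nu_j$. Its jumps are at most $a=z_{k-1}+1$. Chernoff's bound gives
$$P(S^{(k)}>y)\le\exp(-a^{-1}y\log y+y),\qquad y\ge1 .$$
By the hypothesis on $g$, we can therefore choose $z_k$ so that $P(S^{(k)}>z_k/k)\le m_k/k$.

Let $p_k$ be the probability of at least one jump from $\sum_{j\ge k}\nu_j$ in unit time, so that $p_k\ge m_k/2$. Then
$$F(z_k/2)\ge p_k,\qquad F(z_k/k)\le p_k+m_k/k\le(1+2/k)p_k .$$
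For every fixed $L$, the ratio $F(Ly)/F(y)$ thus tends to one along $y=z_k/k\to\infty$. So $F$ does not have positive decrease. By Theorem \ref{t4}(ii), $X$ is not $\rho$-mixing, which means that $\rho\equiv1$.
\end{prf}

\end{document}
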